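# Robustness of quantum testing and estimation: from identical noise to Wasserstein noise in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Visnevskyi and Mančinska showed that spectrum estimation by weak Schur sampling survives noise bounded in the quantum Wasserstein distance $W_1$. We prove a robustness theorem for every quantum state testing problem. Suppose a test on $k$ copies stays correct when all copies are replaced by the same state at infidelity at most $\varepsilon$. Then, for every $p>3$, a test on $n=O(\varepsilon^{-1}(1+\varepsilon k)^p)$ registers is correct on every input, however entangled, within $W_1$ distance $c\varepsilon n$ of the ideal one. No constant depends on the local dimension $d$. The noise rate is optimal up to a constant, and the power $p$ cannot be taken below $2$. The result extends to estimation in any metric space with $\operatorname{poly}(k,\log d,1/\varepsilon)$ registers. The central step shows that tolerance to identical noise forces an error exponent $\Omega(\varepsilon)$ at this sample size, where majority voting guarantees only order $1/k$. It rests on an improved hypercontractive inequality for holomorphic polynomials with no heavy direction.

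## 1. Introduction

Algorithms for learning and testing quantum states are analysed on the input $\rho^{\otimes n}$, which no source delivers exactly. Visnevskyi and Mančinska [VM26] asked whether collective measurements keep their guarantees when the registers are unequal or entangled. They answered the question for the Keyl–Werner spectrum estimator, using the branching rule of the symmetric group, and left other collective protocols open.

This paper gives a general answer at the level of polynomial sample complexity. For testing and for estimation in a metric, it is enough to withstand the mildest noise, in which every copy suffers the same error. Robustness to entangled noise then follows, with no assumption of symmetry, rank or dimension.

### Setup

A testing problem is a pair of sets $\mathcal S_0,\mathcal S_1$ of states on $\mathbb C^d$. The task is to decide which set contains the target $\rho$. A $k$-copy test is *$\varepsilon$-tolerant* if it is correct with probability at least $2/3$ on $\sigma^{\otimes k}$ whenever $1-F(\rho,\sigma)\le\varepsilon$.

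The noise we want to withstand is that of [VM26]. The input is an arbitrary state $\omega$ of $n$ registers, and its noise rate is
$$\varepsilon_W(\omega,\rho):=\tfrac1n\|\omega-\rho^{\otimes n}\|_{W_1}.$$
This model contains independent errors on each register. It also contains the replacement of a small fraction of the registers by an entangled state.

### Motivation of the problem

Running a $k$-copy test on $k$ random registers handles noise rates of order $1/k$. For a test that needs many copies, this is far below the identical noise it may tolerate.

Classically the gap can be closed. Blanc and Valiant [BV25] showed that a small random subsample of adversarially corrupted data behaves like a mixture of i.i.d. samples. The quantum statement fails in large dimension. Take $\rho$ maximally mixed and replace $\eta n\le d$ registers by an antisymmetric state. For large $n$ and $d$, two random registers then have swap expectation close to $-\eta^2$. Every mixture of i.i.d. states has nonnegative swap expectation.

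Entangled noise therefore produces statistics that a tolerant test has never had to face. Removing them with a de Finetti theorem costs a power of $d$, which is exponential in the number of qubits.

### 1.1 Our results

Fix any $p>3$. Throughout, $c,C>0$ denote constants that depend only on $p$, and
$$n_0(k,\varepsilon):=\varepsilon^{-1}(1+\varepsilon k)^p .$$

**Result 1 (Tolerance implies Wasserstein robustness, Theorems 13 and 14).** *If a testing problem has an $\varepsilon$-tolerant $k$-copy test, then for every $n\ge Cn_0(k,\varepsilon)$ it has a test on $n$ registers with*
$$\Pr[\text{error}]\le e^{-c\varepsilon n}+C\,\frac{\varepsilon_W(\omega,\rho)}{\varepsilon}$$
*for every target $\rho$ and every input $\omega$. Likewise, an $\varepsilon$-tolerant estimator of accuracy $\delta$ in any metric yields an estimator of accuracy $4\delta$ at noise rate $c\varepsilon$, using $\operatorname{poly}(k,\log d,1/\varepsilon)$ registers.*

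Most of the work goes into a statement about noiseless inputs.

**Result 2 (Tolerance implies an error exponent, Theorem 9).** *Under the same hypothesis, $n\ge Cn_0(k,\varepsilon)$ ideal copies suffice for error probability $e^{-c\varepsilon n}$.*

The idea of the proof is as follows. A test splits the overlap of two many-copy states into two terms, each containing a short vector. Repeating the test on $M$ blocks of copies multiplies these vectors. In the Bargmann representation they are entire functions. We show that a product of $M$ such functions is a combination of terms of a special form: an exponential, times a function that fits on about $\sqrt M$ blocks. The exponential displaces all copies in the same way, which is an error the test tolerates. The remaining blocks can therefore be tested again, and this raises the error exponent.

Some polynomial overhead is unavoidable.

**Result 3 (Lower bounds, Propositions 16 and 17).** *The noise rate $\Omega(\varepsilon)$ is optimal. There is also a problem that takes $O(\sqrt d)$ registers under product noise of constant strength, but $\Omega(\eta^2d)$ registers under Wasserstein noise of rate $\eta$. Hence Results 1 and 2 fail for $p<2$.*

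So the two noise models of [VM26] can differ quadratically in sample complexity. Our results concern sample complexity only: the measurements come from minimax arguments, and we do not claim efficient circuits.

### 1.2 Applications

*Continuous parameters.* Suppose a parameter is defined on all states and is Lipschitz in trace distance. Then any estimator for it is automatically tolerant. Every noiseless sample complexity bound for it thus gives a Wasserstein-robust one (Corollary 15). For a parameter in $[0,1]$, a bound of $K/\delta^2$ ideal copies with $K\ge1$ becomes $\widetilde O(K^p/\delta^2)$ noisy registers, in every dimension.

*Tolerant property testing.* Suppose $k$ copies distinguish states within trace distance $a$ of a property from states at distance at least $b$. The same test is $\tau^2$-tolerant for the thresholds $a-\tau$ and $b+\tau$. Result 1 makes it robust at noise rate $\Omega(\tau^2)$, however large $k$ is.

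*Almost-i.i.d. sources.* The test of Result 1 has exponentially small error on almost-i.i.d. states with up to $c\varepsilon n/\log(2/\varepsilon)$ defects in superposition. These states form one of the intermediate noise classes singled out in [VM26].

### 1.3 Connections to existing work

*Equivalence of classical adversaries.* Blanc, Lange, Malik and Tan [BLMT22] asked whether robustness to i.i.d. corruption implies robustness to adaptive corruption. Blanc and Valiant [BV25] proved that it does, and polynomial separations appear in [CHLLN23, BV25]. Their theorem covers all tasks and preserves both the corruption rate and efficiency. Result 1 is a quantum counterpart for testing and metric estimation. It lacks those three features, but for tests it has no dependence on the domain.

*Non-i.i.d. quantum sources.* Fawzi, Kueng, Markham and Oufkir [FKMO24] adapt any i.i.d. algorithm to arbitrary inputs. For collective measurements their cost is polynomial in $d$, and their guarantee concerns a held-out register. Robust hypothesis testing for almost-i.i.d. sources is studied in [GDDL26, MSR26, GLHL26], for fixed $d$ and vanishing noise rate. Those works obtain exact asymptotic exponents. We obtain the exponent only up to a constant, but at a constant noise rate and a sample size independent of $d$.

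*Techniques.* Lemma 3 sharpens the holomorphic hypercontractivity of Janson and Carlen [Jan83, Car91] for a restricted class of polynomials, and it uses Carlen's identity for their Fisher information. For fixed degree, gains of this kind follow from Latała's estimates [Lat06]; we need constants that are only exponential in the degree. Related ideas are global hypercontractivity [KLLM24] and stability of the logarithmic Sobolev inequality [ELS20].

Obtaining Lipschitz observables from operator monotonicity of the logarithm follows [DT23, MSR26], where the constants involve $\log d$. Our two-level average over subsets removes that dependence. It resembles classical Lipschitz extensions that inspect only subsets of the data [LRSS25]. The passage from priors to the worst case in Theorem 14 follows [HW12] and recent work on shadow tomography [JHL26, GPSTW26].

| Work | Problems | Noise | Registers |
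|---|---|---|---|
| **This work** | all quantum tests | constant $W_1$ rate | $O(k^p)$ for any $p>3$; $\Omega(k^2)$ in the worst case |
| Random subsampling | all quantum tasks | $W_1$ rate $O(1/k)$ | $k$ |
| [VM26] | spectrum to accuracy $\delta$ | $W_1$ rate $\delta/2$ | $O(d^2/\delta^2)$ |
| [FKMO24] | prediction for a held-out register | arbitrary | $O(k^3d^2\log d)$ |
| [BV25] | all classical tasks | adaptive corruption | $O(k^4\log^2d)$ |

*Table 1. Robustness guarantees at constant failure probability. The first and last rows assume tolerance to i.i.d. noise of constant strength.*

### Organisation

Section 2 collects the tools and Section 3 defines tolerance. Section 4 proves Result 2, and Section 5 deduces Result 1. Section 6 gives the lower bounds, and Section 7 lists open questions.

## 2. Preliminaries

### 2.1 Notation and standard tools

Logarithms are natural, and inner products are linear in the second argument. We write $T$ for the trace distance and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_{\rm tr}^2$. They satisfy $1-\sqrt F\le T\le\sqrt{1-F}$. For a Hermitian operator $Z$, the spectral projector onto $(a,\infty)$ is written $\{Z>a\}$. We use the following published results.

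- **Entropy inequality.** For probability measures $\nu,\mu$ and a $\nu$-integrable $\phi$, we have $\mathbb E_\nu\phi\le \mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^\phi$.
- **Logarithmic Sobolev inequality** [Gro75]. If $\mu$ has density proportional to $e^{-|z|^2}$ on a Euclidean space and $f\mu$ is a probability measure, then $\mathrm{KL}(f\mu\|\mu)\le\frac14\int|\nabla f|^2/f\,d\mu$.
- **Random purification** [TWZ25, GML25]. For each $N$ and $d$ there is a channel sending every $\rho^{\otimes N}$ to $\mathbb E\,|x\rangle\langle x|^{\otimes N}$. Here $x\in\mathbb C^d\otimes\mathbb C^d$ is a purification of $\rho$, rotated by a Haar-random unitary on the second factor.
- **Recovery** [FR15]. For every state $\omega_{ABC}$ there is a channel $\mathcal R:B\to AB$ with $T(\omega_{ABC},\mathcal R(\omega_{BC}))\le\sqrt{I(A:C|B)}$.
- **Minimax** [Sio58]. Fix a finite outcome set. If for every finitely supported prior some measurement has average error at most $\beta$, then one measurement has error at most $\beta$ in the worst case. In infinite dimension this uses weak-$*$ compactness of the set of measurements.

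### 2.2 The Wasserstein distance and states with defects

Following [DMTL21], $\|\omega-\omega'\|_{W_1}$ is the least value of $\frac12\sum_i\|X_i\|_{\rm tr}$ over Hermitian decompositions $\omega-\omega'=\sum_iX_i$ with $\operatorname{Tr}_iX_i=0$. Suppose that for each register $i$, the observable $H$ is within operator norm $b$ of an observable acting trivially on $i$. Then
$$|\operatorname{Tr}H(\omega-\omega')|\le2b\,\|\omega-\omega'\|_{W_1}.\tag{1}$$
For product states the distance is the sum of the trace distances of the factors.

Let $\omega^{(m)}$ be the state of the first $m$ registers after a uniformly random permutation. Each $X_i$ survives the partial trace only if register $i$ is kept, which has probability $m/n$. Hence
$$\varepsilon_W(\omega^{(m)},\rho)\le\varepsilon_W(\omega,\rho).\tag{2}$$

Let $x$ purify $\rho$. We say that $\omega$ has *at most $r$ defects* if it has an extension supported on the span of the vectors that equal $x$ on at least $n-r$ registers. These are the generalised almost-i.i.d. states of [MSR26]. By [MSR26, Lemma 2.3], they satisfy
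$$\varepsilon_W(\omega,\rho)\le2\sqrt{r/n}.\tag{3}$$

### 2.3 The factorisation norm

For a finite matrix $h$, let $\gamma_2(h)$ be the least value of $\max_x\|a_x\|\max_y\|b_y\|$ over factorisations $h(x,y)=\langle a_x|b_y\rangle$. For a kernel on infinite sets, take the supremum over finite submatrices.

This is a norm, and it is submultiplicative under entrywise products. It does not increase under complex conjugation, or when rows and columns are deleted, repeated or multiplied by scalars of modulus at most one.

**Lemma 1 (Tests and factorisations).** *Let $h(x,y)=\langle a_x|b_y\rangle$ for unit vectors $a_x,b_y$. Say that $0\le A\le1$ has error $\beta$ if $\langle a_x|1-A|a_x\rangle\le\beta$ and $\langle b_y|A|b_y\rangle\le\beta$ for all $x,y$.*

1. *If some $A$ has error $\beta$, then $\gamma_2(h)\le2\sqrt\beta$.*
2. *If $\gamma_2(h)\le\beta$, then some $A$ has error $\beta$.*

*Proof.* For the first part, write $h=\langle a_x|Ab_y\rangle+\langle(1-A)a_x|b_y\rangle$.

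For the second, take finitely supported priors $\pi,\pi'$ on the two families. The two mixtures have root fidelity
$$\sqrt F=\Big\|\big(\sqrt{\pi_x}\,h(x,y)\sqrt{\pi'_y}\big)_{x,y}\Big\|_{\rm tr}\le\gamma_2(h),$$
because the trace norm of a product is at most the product of the Hilbert–Schmidt norms. The two errors of the Helstrom test sum to $1-T\le\sqrt F\le\beta$. Now apply minimax. ∎

### 2.4 Coherent states

Let $\mathcal H$ be a finite-dimensional complex Hilbert space. For $s>0$, let $\mu_s$ be the Gaussian probability measure on $\mathcal H$ with density proportional to $e^{-s|z|^2}$. The Bargmann space $\mathcal F_s$ consists of the entire functions $Q$ with
$$\|Q\|_s^2:=\int|Q|^2d\mu_s<\infty .$$
The unit vectors $e^s_y(z)=\exp(s\langle y|z\rangle-s|y|^2/2)$ satisfy $\langle e^s_x|Q\rangle=Q(x)e^{-s|x|^2/2}$. Their Gram kernel is
$$G_s(x,y):=\langle e^s_x|e^s_y\rangle=\exp\big(s\langle y|x\rangle-s|x|^2/2-s|y|^2/2\big),$$
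and $G_sG_{s'}=G_{s+s'}$. The complex conjugate of $G_s$ is the Gram kernel of the physical coherent states
$$|x;s\rangle=e^{-s|x|^2/2}\bigoplus_{N\ge0}\frac{(\sqrt s\,x)^{\otimes N}}{\sqrt{N!}}.$$
For sets $\mathcal X,\mathcal Y\subseteq\mathcal H$, put $g_s(\mathcal X,\mathcal Y):=\gamma_2(G_s|_{\mathcal X\times\mathcal Y})\le1$. We write $\mathcal X^r$ for the set of vectors at Euclidean distance at most $r$ from $\mathcal X$.

The displacement $(W_yQ)(z)=Q(z-y)e^s_y(z)$ is unitary on $\mathcal F_s$, and
$$\langle e^s_x|W_yQ\rangle=Q(x-y)\,G_s(x,y).\tag{4}$$
The map $e_x^{s+s'}\mapsto e_x^s\otimes e_x^{s'}$ extends to an isometry whose adjoint sends $Q\otimes Q'$ to $QQ'$. Therefore
$$\|QQ'\|_{s+s'}\le\|Q\|_s\|Q'\|_{s'}.\tag{5}$$

Norms $\|\cdot\|_{L^q}$ refer to $\mu_1$ unless another measure is shown. A homogeneous polynomial $P$ of degree $D$ has $\|P\|_s=s^{-D/2}\|P\|_{L^2}$. Applying (5) to $P^t$ gives the usual hypercontractive bound for integers $t\ge1$:
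$$\|P\|_{L^{2t}}\le t^{D/2}\|P\|_{L^2}.\tag{6}$$

## 3. Problem setup and the definition of tolerance

**Definition 2 (Tolerance).** Let $\mathcal S$ be a set of states on $\mathbb C^d$, let $\theta$ map $\mathcal S$ to a metric space, and let $0<\varepsilon\le1$. A measurement on $k$ registers is an *$\varepsilon$-tolerant estimator of accuracy $\delta$* if the following holds. For every $\rho\in\mathcal S$ and every state $\sigma$ with $1-F(\rho,\sigma)\le\varepsilon$, its output on $\sigma^{\otimes k}$ is within $\delta$ of $\theta(\rho)$ with probability at least $2/3$.

An *$\varepsilon$-tolerant test* is the case $\mathcal S=\mathcal S_0\cup\mathcal S_1$, with $\theta=b$ on $\mathcal S_b$ and $\delta=0$.

The state $\sigma$ need not belong to $\mathcal S$. Nothing is assumed about inputs that are not tensor powers.

## 4. Error exponents from tolerance

The argument has three parts. We first improve (6) for polynomials with no heavy direction. We then use this to decompose long products of entire functions. Finally we use the decomposition to trade a little tolerance for a larger error exponent, and iterate.

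### 4.1 Polynomials with no heavy direction

Fix an integer $t\ge4$. For a degree $D\ge1$ put $i=\lceil D/\sqrt t\,\rceil$. For a unit vector $w$, let $\Pi_w$ be the orthogonal projection, among homogeneous polynomials of degree $D$, onto the multiples of $\langle w|z\rangle^i$.

**Lemma 3 (Improved hypercontractivity).** *Let $P$ be homogeneous of degree $D\ge1$. Suppose that $\|\Pi_wP\|_{L^2}\le(2t)^{-D/2}\|P\|_{L^2}$ for every unit vector $w$. Then*
$$\|P\|_{L^{2t}}\le e^{8\sqrt t}\,(e^7\sqrt t)^{D/2}\,\|P\|_{L^2}.$$

*Proof.* Assume $P\ne0$. Let $\mu=\mu_1$ and $f=|P|^{2t}/\|P\|_{L^{2t}}^{2t}$, and let $X$ have law $f\mu$. Gradients are taken in the real coordinates of $\mathcal H$.

**Step 1** *(Fisher information).* The function $\log f$ is harmonic away from the zeros of $P$, so $|\nabla f|^2/f=\Delta f$ there. Gaussian integration by parts and homogeneity give
$$\frac14\int\frac{|\nabla f|^2}{f}\,d\mu=\frac12\int z\cdot\nabla f\,d\mu=tD.\tag{7}$$

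**Step 2** *(tails in a fixed direction).* Fix a unit vector $w$. Write $P=\sum_lP_l$, where $P_l$ has degree exactly $l$ in the coordinate $\langle w|z\rangle$. Averaging over rotations of that coordinate shows $\|P_l\|_{L^{2t}}\le\|P\|_{L^{2t}}$. By (6) and the hypothesis,
$$\Big\|\sum_{l\ge i}2^{l/2}P_l\Big\|_{L^{2t}}\le(2t)^{D/2}\|\Pi_wP\|_{L^2}\le\|P\|_{L^{2t}}.$$
Also $\sum_{l<i}2^{l/2}\le4\cdot2^{D/(2\sqrt t)}$. Rescaling the coordinate by $\sqrt2$ therefore gives
$$\mathbb E\,e^{|\langle w|X\rangle|^2/2}=2\,\frac{\|\sum_l2^{l/2}P_l\|_{L^{2t}}^{2t}}{\|P\|_{L^{2t}}^{2t}}\le2\big(5\cdot2^{D/(2\sqrt t)}\big)^{2t}\le e^\kappa,$$
where $\kappa:=4t+\frac34\sqrt t\,D$. For $a=|a|w$ we have $\operatorname{Re}\langle a|X\rangle\le|a|^2/2+|\langle w|X\rangle|^2/2$. Hence
$$\mathbb E\,e^{\operatorname{Re}\langle a|X\rangle}\le e^{|a|^2/2+\kappa}\qquad\text{for all }a\in\mathcal H.\tag{8}$$

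**Step 3** *(a noisy observation has little entropy).* Put $u=t^{-1/2}\le\frac12$. Let $\xi\sim\mu$ be independent of $X$, and define
$$Y=\sqrt u\,X+\sqrt{1-u}\,\xi,\qquad Y'=\sqrt{1-u}\,X-\sqrt u\,\xi .$$
The pair has density $f(\sqrt u\,y+\sqrt{1-u}\,y')$ with respect to $\mu\otimes\mu$. Apply the logarithmic Sobolev inequality in $y$ for each fixed $y'$, and use (7):
$$I(Y;Y')\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y|Y')\,\|\,\mu\big)\le u\,tD .$$

Since $\mathbb E\,e^{\operatorname{Re}\langle a|\xi\rangle}=e^{|a|^2/4}$, the bound (8) also holds for $Y'$. Let $m(y)=\mathbb E[Y'|Y=y]$. Apply the entropy inequality to $\phi(y,y')=\operatorname{Re}\langle m(y)|y'\rangle-|m(y)|^2/2$, comparing the joint law with the product of its marginals. This gives
$$\tfrac12\,\mathbb E|m(Y)|^2\le I(Y;Y')+\kappa\le utD+\kappa .$$

Let $f_Y$ be the density of $Y$ with respect to $\mu$. Integration by parts in $y'$ gives $\nabla\log f_Y=2\sqrt{u/(1-u)}\;m$. A second use of the logarithmic Sobolev inequality yields
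$$\mathrm{KL}(f_Y\mu\|\mu)\le2u\,\mathbb E|m(Y)|^2\le4u(utD+\kappa)=7D+16\sqrt t.\tag{9}$$

**Step 4** *(subharmonicity).* The function $\log|P|$ is subharmonic on complex lines, and $\xi$ is invariant under multiplication by phases. Hence
$$\mathbb E\log|P(Y)|^2\ge\mathbb E\log|P(\sqrt uX)|^2=D\log u+\mathbb E\log|P(X)|^2 .$$
Since $\mathbb E\log f(X)\ge0$, the last expectation is at least $\log\|P\|_{L^{2t}}^2$. By the entropy inequality and (9), the left side is at most $\log\|P\|_{L^2}^2+7D+16\sqrt t$. Rearranging proves the lemma. ∎

For a general polynomial, we extract the heavy directions one at a time.

**Lemma 4 (Extracting linear factors).** *Let $L=(6t^2)^{\sqrt t}$. Let $\mathcal A_D$ be the convex hull of the polynomials*
$$\frac{2L^j}{\sqrt{j!}}\,\langle w_1|z\rangle\cdots\langle w_j|z\rangle\,R(z),\qquad0\le j\le D,\tag{10}$$
*where the $w_a$ are unit vectors and $R$ is homogeneous of degree $D-j$ with $\|R\|_{L^{2t}}\le e^{8\sqrt t}(e^7\sqrt t)^{(D-j)/2}$. Then $\mathcal A_D$ contains every homogeneous $P$ of degree $D$ with $\|P\|_{L^2}\le1$.*

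*Proof.* We use induction on $D$. The case $D=0$ is clear.

Let $D\ge1$ and start with $P'=P$. While some $w$ has $\|\Pi_wP'\|_{L^2}^2>(2t^2)^{-D}$, subtract $\Pi_wP'$ from $P'$. Each step lowers the squared norm by more than $(2t^2)^{-D}$, so there are at most $(2t^2)^D$ steps.

Consider the final $P'$. If $\|P'\|_{L^2}\le t^{-D/2}$, then $\|P'\|_{L^{2t}}\le1$ by (6). Otherwise $P'$ satisfies the hypothesis of Lemma 3. In both cases $P'\in\frac12\mathcal A_D$.

Each subtracted piece has the form $\langle w|z\rangle^iQ$ and has norm at most one. Since $l!/(l-i)!\ge i!$ for $l\ge i$, we have $\|Q\|_{L^2}\le1/\sqrt{i!}$. By induction $\sqrt{i!}\,Q\in\mathcal A_{D-i}$. Using $\binom{i+j}{i}\le2^D$, the piece lies in $2^{D/2}L^{-i}\mathcal A_D$. The total weight of the pieces is at most
$$(2t^2)^D\,2^{D/2}\,(6t^2)^{-D}\le\tfrac12.\qquad∎$$

### 4.2 Long products of entire functions

**Definition 5 (Atoms).** A *$(\tau,s)$-atom* is a function
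$$\exp\Big(\langle w|z\rangle-\frac{|w|^2}{2\tau}\Big)\,Q(z),\qquad w\in\mathcal H,\quad\|Q\|_s\le1 .$$
Let $\mathcal K(\tau,s)$ be the closure, under pointwise convergence, of the convex hull of these atoms.

These sets increase with $\tau$ and $s$, and are stable under scalars of modulus at most one. We have
$$\frac{|w+w'|^2}{\tau+\tau'}\le\frac{|w|^2}{\tau}+\frac{|w'|^2}{\tau'},\tag{11}$$
so the first parameters add when exponential factors are multiplied. By (5), the second parameters at most add as well. The next lemma does much better in the second parameter.

**Lemma 6 (Merging).** *For each integer $t\ge4$ there is a constant $C_t\ge1$ such that, whenever $\|Q_1\|_s,\dots,\|Q_t\|_s\le1$,*
$$Q_1\cdots Q_t\in C_t\,\mathcal K\big(C_ts,\;4e^7\sqrt t\,s\big).$$

*Proof.* By rescaling $z$ we may assume $s=1$. Put $s'=4e^7\sqrt t$ and $\tau=(2eL)^2$, and consider a polynomial (10). By homogeneity,
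$$\|R\|_{L^{2t}(\mu_{s'})}\le e^{8\sqrt t}\,2^{-(D-j)}.$$

For $j\ge1$, take independent uniform phases $\zeta_a$ and put $v=\sqrt{\tau/j}$. Then
$$\prod_{a=1}^j\langle w_a|z\rangle=v^{-j}\,\mathbb E\Big[\prod_a\bar\zeta_a\cdot\exp\Big(v\sum_a\zeta_a\langle w_a|z\rangle\Big)\Big].$$
Each exponent here is $\langle w|z\rangle$ for a vector with $|w|^2\le\tau j$. So the product is $(ej/\tau)^{j/2}$ times an average of functions $\exp(\langle w|z\rangle-|w|^2/2\tau)$, with coefficients of modulus at most one. Moreover $L^j(ej/\tau)^{j/2}/\sqrt{j!}\le2^{-j}$.

Let $\mathcal B$ be the pointwise closed convex hull of the functions $\exp(\langle w|z\rangle-|w|^2/2\tau)R(z)$, where $R$ is a polynomial with $\|R\|_{L^{2t}(\mu_{s'})}\le1$. We have shown that $\mathcal A_D\subseteq2e^{8\sqrt t}2^{-D}\mathcal B$. Apply Lemma 4 to every homogeneous component of $Q_a$ and sum over $D$. This gives $Q_a\in4e^{8\sqrt t}\mathcal B$.

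By Hölder's inequality and (11), a product of $t$ elements of $\mathcal B$ lies in $\mathcal K(t\tau,s')$. ∎

**Proposition 7 (Long products).** *For each $b\in(\frac12,1)$ there is $C_b\ge1$ such that, for all $M\ge1$ and all $B_1,\dots,B_M$ with $\|B_a\|_\ell\le1$,*
$$B_1\cdots B_M\in C_b^M\,\mathcal K\big(C_bM\ell,\;C_bM^b\ell\big).$$

*Proof.* Choose $t$ with $4e^7\sqrt t\le t^b$. By Lemma 6 and (11), a product of $t$ elements of $\mathcal K(\tau,s)$ lies in $C_t\mathcal K(t\tau+C_ts,\,t^bs)$.

By induction, a product of $t^j$ of the functions $B_a$ lies in $c_j\mathcal K(\tau_j,t^{bj}\ell)$, where
$$c_0=1,\quad c_{j+1}=C_tc_j^t,\qquad\tau_0=\ell,\quad\tau_{j+1}=t\tau_j+C_tt^{bj}\ell .$$
Thus $c_j\le C_t^{t^j}$. Since $b<1$, we also have $\tau_j=O(t^j\ell)$. For general $M$, pad the product with the constant function $1$ up to the next power of $t$. ∎

### 4.3 Raising the exponent

**Proposition 8 (One step).** *For every $p>3$ there are constants $\Lambda\ge4$, $R_0\ge1$ and $E_0\ge2$ with the following property. Let $\mathcal X,\mathcal Y\subseteq\mathcal H$ be nonempty, let $\alpha,\ell>0$ satisfy $\alpha\ell\ge E_0$, and put $r=R_0\sqrt\alpha$. If*
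$$g_\ell(\mathcal X^r,\mathcal Y^r)\le e^{-\alpha\ell},$$
*then $g_{\ell'}(\mathcal X,\mathcal Y)\le e^{-\Lambda\alpha\ell'}$ for some $\ell'\in[\ell,\Lambda^{p-1}\ell]$.*

*Proof.*

**Step 0** *(constants).* Choose $b\in(\frac12,1)$ with $(1-b)(p-1)>1$. Then choose an integer $M$ so large that
$$\Lambda:=\frac{M^{1-b}}{32C_b}\ge4\qquad\text{and}\qquad6C_bM\le\Lambda^{p-1}.$$
Set $R_0=16\sqrt{C_b}\,\Lambda$ and $E_0=16\log(4C_b)$, and put
$$\tau=C_bM\ell,\qquad s=C_bM^b\ell,\qquad\lambda=\sqrt{\frac{\alpha}{16C_b}},\qquad\beta=4\Lambda\alpha .$$
These satisfy $\lambda^2\tau=\alpha\ell M/16$, $\;\beta s=\alpha\ell M/8$ and $\lambda r=\beta$.

**Step 1** *(a partition of unity).* Lemma 1 gives an operator $A$ on $\mathcal F_\ell$ with error $e^{-\alpha\ell}$ on the vectors $e^\ell_x$, $x\in\mathcal X^r$, and $e^\ell_y$, $y\in\mathcal Y^r$. Define
$$B_y=W_y^{-1}Ae^\ell_y,\qquad B'_x=W_x^{-1}(1-A)e^\ell_x .$$
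Both have norm at most $e^{-\alpha\ell/2}$. The functions $1-B_y$ and $1-B'_x$ have norm at most one. By (4),
$$B_y(x-y)+\overline{B'_x(y-x)}=1\qquad\text{on }\mathcal X^r\times\mathcal Y^r.$$
Raise this identity to the power $M$ and split the binomial expansion. With
$$U_y=\sum_{a\ge M/2}\binom MaB_y^a(1-B_y)^{M-a},\qquad U'_x=\sum_{a>M/2}\binom Ma(B'_x)^a(1-B'_x)^{M-a},$$
we obtain
$$U_y(x-y)+\overline{U'_x(y-x)}=1\qquad\text{on }\mathcal X^r\times\mathcal Y^r.\tag{12}$$
By Proposition 7, all $U_y$ and $U'_x$ lie in $(2C_b)^Me^{-\alpha\ell M/4}\,\mathcal K(\tau,s)$.

**Step 2** *(absorbing an atom).* On all of $\mathcal H\times\mathcal H$ define
$$K_u(x,y)=G_u(x,y)\,e^{-\lambda u\operatorname{dist}(x,\mathcal X)}\,e^{-\lambda u\operatorname{dist}(y,\mathcal Y)},\qquad\varphi(u)=\gamma_2(K_u)\le1 .$$
We claim that for $u\ge s+2\tau$ and any family of functions $V_y\in\mathcal K(\tau,s)$,
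$$\gamma_2\big(K_u(x,y)\,V_y(x-y)\big)\le e^{\lambda^2\tau}\varphi(u-s).\tag{13}$$

It suffices to consider finitely many $x$ and $y$. A finite tuple of convex combinations is a convex combination of tuples. So by convexity and continuity we may assume that each $V_y$ is an atom, with data $(w_y,Q_y)$.

Write $K_u=K_sK_v$ with $v=u-s\ge2\tau$. By (4), the kernel $K_s(x,y)Q_y(x-y)$ has $\gamma_2$ norm at most one. For the other factor, write $w=w_y$ and put $y'=y+w/v$. Direct calculation gives
$$G_v(x,y)\,e^{\langle w|x-y\rangle}=G_v(x,y')\,\exp\Big(\frac{|w|^2}{2v}-\mathrm i\operatorname{Im}\langle w|y\rangle\Big).$$
The distance to $\mathcal Y$ changes by at most $|w|/v$ between $y$ and $y'$. Hence
$$K_v(x,y)\,e^{\langle w|x-y\rangle-|w|^2/2\tau}=c(y)\,K_v(x,y'),$$
where $|c(y)|\le\exp(\lambda|w|-|w|^2/4\tau)\le e^{\lambda^2\tau}$. The map $y\mapsto y'$ only relabels columns, so (13) follows. The same bound holds for $K_u(x,y)\overline{V_x(y-x)}$, by exchanging the two sides.

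**Step 3** *(the recursion).* On $\mathcal X^r\times\mathcal Y^r$, multiply $K_u$ by (12) and apply (13). This block has $\gamma_2$ norm at most
$$2(2C_b)^M\,e^{-\alpha\ell M/4+\lambda^2\tau}\,\varphi(u-s)\le e^{-\beta s}\varphi(u-s),$$
since $(4C_b)^M\le e^{\alpha\ell M/16}$. The rows outside $\mathcal X^r$ contribute at most $e^{-\lambda ru}$. So do the remaining entries, whose columns lie outside $\mathcal Y^r$. Therefore
$$\varphi(u)\le e^{-\beta s}\varphi(u-s)+2e^{-\beta u}\qquad(u\ge s+2\tau).$$

Let $J=\lceil2\tau/s\rceil$ and $\ell'=2Js$. Apply the recursion $J$ times and use $\beta s\ge2$:
$$\varphi(\ell')\le e^{-\beta Js}+2Je^{-2\beta Js}\le2e^{-\beta Js}\le e^{-\beta Js/2}=e^{-\Lambda\alpha\ell'}.$$
On $\mathcal X\times\mathcal Y$ we have $K_{\ell'}=G_{\ell'}$. Finally $s\le\tau$ gives $\ell\le\ell'\le6\tau\le\Lambda^{p-1}\ell$. ∎

### 4.4 The exponent theorem

**Theorem 9 (Tolerance implies an error exponent).** *Suppose $(\mathcal S_0,\mathcal S_1)$ has an $\varepsilon$-tolerant $k$-copy test. Then for every $n\ge Cn_0(k,\varepsilon)$ there is a test whose error on $\rho^{\otimes n}$ is at most $e^{-c\varepsilon n}$ for all $\rho\in\mathcal S_0\cup\mathcal S_1$.*

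*Proof.* We may assume both sets are nonempty. Let $\mathcal H=\mathbb C^d\otimes\mathbb C^d$. Let $\mathcal X$ and $\mathcal Y$ consist of all purifications of states in $\mathcal S_0$ and $\mathcal S_1$, respectively. Put $r_0=\sqrt\varepsilon/2$.

**Step 1** *(the initial exponent).* A vector $x\in\mathcal X^{r_0}$ has $|x|\ge\frac12$. The reduced state of $x/|x|$ is within infidelity $\varepsilon$ of a state in $\mathcal S_0$. The same holds for $\mathcal Y^{r_0}$ and $\mathcal S_1$.

Given $|x;\ell\rangle$, measure the particle number $N$, which is Poisson with mean at least $\ell/4$. Run the tolerant test on $\lfloor N/k\rfloor$ blocks and take a majority. By Hoeffding's inequality the error is at most
$$\mathbb E\,e^{-\lfloor N/k\rfloor/18}\le2\,\mathbb E\,e^{-N/(18k)}\le2e^{-\ell/(80k)}.$$
Lemma 1 now gives $g_\ell(\mathcal X^{r_0},\mathcal Y^{r_0})\le3e^{-\ell/(160k)}$ for every $\ell>0$.

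**Step 2** *(iteration).* Let $\alpha_*=(r_0/R_0)^2$. Let $J\ge0$ be the least integer with $\Lambda^{-J}\alpha_*\le1/(320k)$, and put
$$\alpha_j=\Lambda^{j-J}\alpha_*,\qquad\ell_0=E_0/\alpha_0,\qquad r_{j+1}=r_j-R_0\sqrt{\alpha_j}.$$
Since $\Lambda\ge4$, we have $r_J\ge0$. By Step 1, $g_{\ell_0}(\mathcal X^{r_0},\mathcal Y^{r_0})\le3e^{-2E_0}\le e^{-\alpha_0\ell_0}$.

Apply Proposition 8 to $\mathcal X^{r_{j+1}},\mathcal Y^{r_{j+1}}$ for $j=0,\dots,J-1$. We obtain $g_{\ell_J}(\mathcal X,\mathcal Y)\le e^{-\alpha_*\ell_J}$ with
$$\ell_J\le\Lambda^{(p-1)J}\ell_0=\frac{E_0\Lambda^{pJ}}{\alpha_*}=O\big(n_0(k,\varepsilon)\big),$$
because $\Lambda^J\le\max\{1,320\Lambda k\alpha_*\}$. By submultiplicativity, $g_s(\mathcal X,\mathcal Y)\le e^{-\alpha_*s/2}$ for every $s\ge\ell_J$.

**Step 3** *(back to copies of $\rho$).* Take $s=n/4$. Lemma 1 gives a test with error $e^{-\alpha_*n/8}$ on the states $|x;s\rangle$, $x\in\mathcal X\cup\mathcal Y$.

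Average $|x;s\rangle$ over a Haar-random purification $x$ of $\rho$. The random phase removes all coherence between different particle numbers. What remains is $\mathbb E\,|x\rangle\langle x|^{\otimes N}$, with $N$ Poisson of mean $n/4$. The random purification channel prepares this state from $\rho^{\otimes n}$ unless $N>n$, an event of probability at most $e^{-n/2}$.

The total error is at most $e^{-\alpha_*n/8}+e^{-n/2}$. This is at most $e^{-c\varepsilon n}$, since $\varepsilon n\ge C$. ∎

## 5. Beyond identical noise: robustness in Wasserstein distance

### 5.1 Lipschitz observables from reliable tests

**Definition 10 (Balanced operators).** An operator $Z\ge0$ on $n$ registers is *balanced* if for every $I\subseteq[n]$ there is $Z_I\ge0$, acting trivially on $I$, with
$$2^{-|I|}Z_I\le Z\le2^{|I|}Z_I .$$

Sums of balanced operators are balanced, and so are inverses of invertible ones.

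**Lemma 11 (Balancing a test).** *Suppose a test on $m=\lfloor n/8\rfloor$ ideal copies has error at most $\beta>0$ for $(\mathcal S_0,\mathcal S_1)$. Then there is a balanced $Z>0$ on $n$ registers such that, with $\beta'=2\sqrt\beta+e^{-n/32}$,*
$$\operatorname{Tr}Z\rho^{\otimes n}\le\beta'\quad(\rho\in\mathcal S_0),\qquad\operatorname{Tr}Z^{-1}\rho^{\otimes n}\le\beta'\quad(\rho\in\mathcal S_1).$$

*Proof.* Let $A$ be the effect for the answer $0$, and put $\Gamma=\sqrt\beta\,A+(1-A)/\sqrt\beta$. By convexity of the inverse, $\Gamma^{-1}\le A/\sqrt\beta+\sqrt\beta\,(1-A)$. So $\Gamma$ has expectation at most $2\sqrt\beta$ on $\mathcal S_0$, and $\Gamma^{-1}$ has expectation at most $2\sqrt\beta$ on $\mathcal S_1$.

For $S\subseteq[n]$, let $\Gamma_S$ be $\Gamma$ acting on the first $m$ registers of $S$, or the identity if $|S|<m$. For independent uniformly random subsets $S,S'$, define
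$$\Phi_S=\mathbb E_{S'}\,\Gamma_{S\cap S'}^{-1},\qquad Z=\mathbb E_S\,\Phi_S^{-1}.$$
Operator convexity of the inverse gives $Z\le\mathbb E\,\Gamma_{S\cap S'}$ and $Z^{-1}\le\mathbb E\,\Gamma_{S\cap S'}^{-1}$. By Hoeffding's inequality, $\Pr[|S\cap S'|<m]\le e^{-n/32}$. This proves the two trace bounds.

For balance, put $Z_I=\mathbb E_S\,\Phi_{S\setminus I}^{-1}$. Keeping only the terms with $S\cap I=\emptyset$ gives $Z\ge2^{-|I|}Z_I$. Keeping only the terms with $S'\cap I=\emptyset$ gives $\Phi_S\ge2^{-|I|}\Phi_{S\setminus I}$. Inverting and averaging then gives $Z\le2^{|I|}Z_I$. ∎

**Lemma 12 (Tails under noise).** *Let $Z$ be balanced with $\operatorname{Tr}Z\rho^{\otimes n}\le e^{-3a}$, where $a\ge1$, and let $\Pi=\{Z>e^{-a}\}$.*

1. *Every state $\omega$ satisfies $\operatorname{Tr}\Pi\omega\le e^{-a}+2n\,\varepsilon_W(\omega,\rho)/a$.*
2. *If $\omega$ has at most $r$ defects, with $1\le r\le n$, then $\operatorname{Tr}\Pi\omega\le(4en/r)^re^{-2a}$.*

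*Proof.* Let $H=\log(1+e^{2a}Z)$. Then $H\ge a\Pi$ and $\operatorname{Tr}H\rho^{\otimes n}\le e^{-a}$. By operator monotonicity of the logarithm, $H$ is within $\log2$ of $\log(1+e^{2a}Z_{\{i\}})$ in operator norm. The first part now follows from (1).

For the second part, let $x$ purify $\rho$, and let $\Psi$ be a unit vector in the support of the extension of $\omega$. Decompose it orthogonally as $\Psi=\sum_{|I|\le r}\Psi_I$, where $\Psi_I$ is orthogonal to $x$ on each register of $I$ and equals $x$ elsewhere. Then
$$\langle\Psi_I|Z|\Psi_I\rangle\le2^r\|\Psi_I\|^2\operatorname{Tr}Z_I\rho^{\otimes n}\le4^re^{-3a}\|\Psi_I\|^2 .$$
There are at most $(en/r)^r$ terms. By Cauchy–Schwarz, $\operatorname{Tr}Z\omega\le(4en/r)^re^{-3a}$. Finally, $\Pi\le e^aZ$. ∎

### 5.2 The main result

**Theorem 13 (Tolerant tests can be made robust).** *Suppose $(\mathcal S_0,\mathcal S_1)$ has an $\varepsilon$-tolerant $k$-copy test, and let $n\ge Cn_0(k,\varepsilon)$. There is a test on $n$ registers such that, for every target $\rho\in\mathcal S_0\cup\mathcal S_1$:*

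1. *On every input $\omega$, its error is at most $e^{-c\varepsilon n}+C\varepsilon_W(\omega,\rho)/\varepsilon$.*
2. *On every input with at most $r$ defects, where $1\le r\le n$ and $r\log(4en/r)\le c\varepsilon n$, its error is at most $e^{-c\varepsilon n}$.*

*Proof.* Theorem 9 and Lemma 11 give a balanced $Z$ with $\beta'\le e^{-3a}$, where $a=c\varepsilon n\ge1$. Measure $Z$, and answer $1$ exactly when the result exceeds $1$.

For $\rho\in\mathcal S_0$, the error projector is $\{Z>1\}\le\{Z>e^{-a}\}$. For $\rho\in\mathcal S_1$, it is at most $\{Z^{-1}>e^{-a}\}$. Apply Lemma 12 to $Z$ or $Z^{-1}$. ∎

### 5.3 Estimation in a metric space

**Theorem 14 (Tolerant estimators can be made robust).** *Suppose $\theta$ has an $\varepsilon$-tolerant $k$-copy estimator of accuracy $\delta$. Let $\mathcal N$ be a finite set such that every $\theta(\rho)$ is within $\zeta$ of a point of $\mathcal N$, and put $h=\log(2|\mathcal N|)$. If*
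$$n\ge C\,h\,\big(n_0(k,\varepsilon)+h/\varepsilon\big),$$
*then there is a measurement on $n$ registers with the following guarantee. Whenever $\rho\in\mathcal S$ and $\varepsilon_W(\omega,\rho)\le c\varepsilon$, its output on $\omega$ is within $2\delta+\zeta$ of $\theta(\rho)$ with probability at least $9/10$.*

*One can always take $\zeta=2\delta$ and $|\mathcal N|\le\frac32d^k$.*

*Proof.*

**Step 1** *(one test for each point).* Call $v\in\mathcal N$ *near* $\rho$ if it is within $\zeta$ of $\theta(\rho)$, and *far* if the distance exceeds $2\delta+\zeta$. Asking whether the estimate lies within $\delta+\zeta$ of $v$ is an $\varepsilon$-tolerant test between these two cases.

Let $m$ be a sufficiently large constant multiple of $n_0(k,\varepsilon)+h/\varepsilon$, rounded up. Theorem 9 and Lemma 11 give balanced operators $Z_v$ on $m$ registers with
$$\operatorname{Tr}Z_v\rho^{\otimes m}\le e^{-4a}\quad(v\text{ far}),\qquad\operatorname{Tr}Z_v^{-1}\rho^{\otimes m}\le e^{-4a}\quad(v\text{ near}).$$
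Here $a=c'\varepsilon m\ge\max\{h,6\}$, for a constant $c'>0$. Put $A_v=\{Z_v>1\}$, and choose $c$ so small that $e^{-a}+2c/c'\le0.01$.

Permute the registers at random and form $q=\lceil10^4h\rceil$ blocks $B_1,\dots,B_q$ of size $m$. Each block has state $\omega^{(m)}$, whose noise rate is at most $c\varepsilon$ by (2). By Lemma 12, for near $v$ the projector $A_v$ accepts a block with probability at least $0.99$.

**Step 2** *(all far points are rejected together).* Fix $(\rho,\omega)$. The operator $Z=\sum_{v\text{ far}}Z_v$ is balanced, and $\operatorname{Tr}Z\rho^{\otimes m}\le e^{-3a}$. So $\Pi=\{Z>e^{-a}\}$ has $\operatorname{Tr}\Pi\omega^{(m)}\le0.01$.

For far $v$ we have $A_v\le Z$, hence $\|A_v(1-\Pi)\|^2\le e^{-a}$. This implies $A_v\le2\Pi+2e^{-a}$. Now let $\hat v$ be obtained in any way from the other blocks. Since the bound is uniform in $v$, the probability that $\hat v$ is far and $A_{\hat v}$ accepts the given block is at most $0.04$.

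**Step 3** *(finding an accepted point).* By minimax, it suffices to treat a finitely supported prior on the admissible pairs $(\rho,\omega)$. Let a classical register $V$ hold a point near $\rho$. By the chain rule, some $0\le j<q$ has
$$I(V:B_{j+1}\,|\,B_1\cdots B_j)\le h/q\le10^{-4}.$$
Apply the recovery channel to $B_1\cdots B_j$ and measure the recovered register $V$. This gives a label $\hat v$ such that $(\hat v,B_{j+1})$ is within trace distance $0.01$ of $(V,B_{j+1})$.

Hence $A_{\hat v}$ accepts $B_{j+1}$ with probability at least $0.98$. By Step 2, $\hat v$ is far with probability at most $0.06$.

**Step 4** *(the size of $\mathcal N$).* Take any finite set of parameter values $v=\theta(\rho_v)$ with pairwise distances greater than $2\delta$. Let $E_v$ be the effect for the event that the estimate is within $\delta$ of $v$. These events are disjoint, and $\operatorname{Tr}E_v\ge\operatorname{Tr}E_v\rho_v^{\otimes k}\ge\frac23$. So the set has at most $\frac32d^k$ elements. A maximal such set serves as $\mathcal N$, with $\zeta=2\delta$. ∎

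**Corollary 15 (Continuous parameters).** *Let $\theta$ be defined on all states, with $\operatorname{dist}(\theta(\rho),\theta(\sigma))\le\sqrt{1-F(\rho,\sigma)}$. This holds in particular if $\theta$ is $1$-Lipschitz in trace distance. Suppose $k$ ideal copies give accuracy $\delta\in(0,1]$ with probability $2/3$.*

1. *For each noise rate $\eta\le c$, accuracy $O(\delta+\sqrt\eta)$ is achievable with $\operatorname{poly}(k,\log d,1/\delta)$ registers.*
2. *If $\theta$ takes values in $[0,1]$, accuracy $5\delta$ is achievable at noise rate $c\delta^2$ with $O\big(\delta^{-2}(1+\delta^2k)^p\log^2(2/\delta)\big)$ registers.*

*Proof.* For every $\varepsilon$, the given estimator is $\varepsilon$-tolerant with accuracy $\delta+\sqrt\varepsilon$. For the first part, apply Theorem 14 with $\varepsilon=\max\{\delta^2,\eta/c\}$. For the second, take $\varepsilon=\delta^2$ and a grid of spacing $\delta$. ∎

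## 6. What must be paid? Noise rate and sample size

**Proposition 16 (The noise rate is optimal).** *For every $\varepsilon\le1/9$ there is a qubit problem that has an $\varepsilon$-tolerant test on $O(1/\varepsilon)$ copies, but cannot be solved at noise rate $9\varepsilon$ with any number of registers.*

*Proof.* Take $\rho_0=|0\rangle\langle0|$ and $\rho_1=\operatorname{diag}(1-9\varepsilon,9\varepsilon)$, and let $\theta(\rho)=\sqrt{\langle1|\rho|1\rangle}$. We have $|\sin a-\sin b|\le\sin|a-b|$ on $[0,\pi/2]$. Monotonicity of the fidelity under measurement therefore gives $|\theta(\rho)-\theta(\sigma)|\le\sqrt{1-F(\rho,\sigma)}$.

Under identical noise of infidelity $\varepsilon$, the outcome $1$ thus has probability at most $\varepsilon$ for $\rho_0$ and at least $4\varepsilon$ for $\rho_1$. So $O(1/\varepsilon)$ copies suffice. On the other hand $\varepsilon_W(\rho_1^{\otimes n},\rho_0)=9\varepsilon$, so at that rate the same input is admissible for both targets. ∎

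The same parameter $\theta$ shows that the term $\sqrt\eta$ in Corollary 15 is optimal under its fidelity hypothesis.

For the sample size, let $d\ge3$. Let $\mathcal S_0$ consist of the pure states with real amplitudes. Let $\mathcal S_1$ consist of the pure states $y$ with $\sum_ay_a^2=0$. This is a form of the imaginarity testing problem of [HBK23].

**Proposition 17 (A quadratic separation).** *For this problem:*

1. *There is a test on $k=O(\sqrt d)$ registers that is correct with probability $2/3$ on every product input $\bigotimes_i\sigma_i$ with $T(\sigma_i,\rho)\le1/10$. In particular, it is $1/100$-tolerant.*
2. *A test that is correct with probability $2/3$ whenever $\varepsilon_W(\omega,\rho)\le\eta$ needs $n\ge\eta^2d/12$ registers.*

*Proof.* Let $Q=\sum_{a,b}|aa\rangle\langle bb|$ and $O=\sum_{i<j}Q_{ij}$.

(1) We have $\langle Q_{ij}\rangle=\operatorname{Tr}\sigma_i\sigma_j^{\mathsf T}$. This is within $1/5$ of $\operatorname{Tr}\rho\rho^{\mathsf T}$, which equals $1$ on $\mathcal S_0$ and $0$ on $\mathcal S_1$.

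For the variance of $O$, disjoint pairs are uncorrelated. Equal pairs contribute at most $d$, since $Q^2=dQ$. For pairs sharing one register, $\langle Q_{ij}Q_{il}\rangle$ is the trace of a product of three density matrices, so its modulus is at most one. Hence $\operatorname{Var}O\le\binom k2d+k^3$. By Chebyshev's inequality, comparing $O$ with $\frac12\binom k2$ succeeds once $k$ is a large enough multiple of $\sqrt d$.

(2) Identify the symmetric subspace with homogeneous polynomials of degree $n$. Under the real orthogonal group it splits into pairwise inequivalent irreducible spaces
$$\mathcal V_q=(z\cdot z)^q\,\mathrm{Harm}_{n-2q},\qquad0\le q\le n/2,$$
where $\mathrm{Harm}_m$ denotes the harmonic polynomials of degree $m$. The operator $O$ acts as $\frac12(z\cdot z)\sum_a\partial_a^2$. Its eigenvalue on $\mathcal V_q$ is $q(d+2n-2q-2)\ge qd$.

Let $x$ be a uniformly random real unit vector. By Schur's lemma, $\mathbb E\,|x\rangle\langle x|^{\otimes n}=\sum_q\pi_q\,\omega_q$, where $\omega_q$ is maximally mixed on $\mathcal V_q$. The expectation of $O$ in this state is $\binom n2$, so $\sum_q\pi_q\,q\le n^2/(2d)$.

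For $y\in\mathcal S_1$, let $\Psi_q(y)$ be the normalised symmetrisation of $y^{\otimes(n-2q)}\otimes(\sum_a|aa\rangle)^{\otimes q}$. It lies in $\mathcal V_q$, because $(y\cdot z)^{n-2q}$ is harmonic. It has at most $2q$ defects. By (3), its noise rate is at most $\eta$ when $q\le\eta^2n/8$.

For the target $y$, draw $q\sim\pi$ and present $\Psi_q(y)$ if $q\le\eta^2n/8$, and $y^{\otimes n}$ otherwise. This input is admissible by convexity of $W_1$. A random orthogonal rotation of $y$ averages $\Psi_q(y)$ to $\omega_q$. The averaged inputs for the two hypotheses are therefore within trace distance
$$\Pr_{q\sim\pi}\big[q>\eta^2n/8\big]\le\frac{4n}{\eta^2d}.$$
A correct test requires this to be at least $1/3$. ∎

Taking $\varepsilon=1/100$ and $\eta$ a small constant shows that Theorem 13 requires $n=\Omega(k^2)$ in general. By Lemmas 11 and 12, so does Theorem 9.

## 7. Discussion and open questions

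### Comparing the noise models

Identical noise of trace distance $\tau$ is a special case of product noise of strength $\tau$, which is a special case of Wasserstein noise of rate $\tau$. Theorem 13 closes this chain for tests: withstanding the first implies withstanding the last at rate $\Omega(\tau^2)$, with polynomially many more registers.

For defects the correspondence is tighter. By Uhlmann's theorem and a Chernoff bound, $n$ identical copies at infidelity $\varepsilon$ are within $e^{-\Omega(\varepsilon n)}$ of a state with at most $2\varepsilon n$ defects. So the tolerable infidelity and the tolerable fraction of defects agree up to a factor $O(\log(2/\varepsilon))$.

### Open questions

1. **The exact overhead.** The best power in Theorem 13 lies between $2$ and $3$. We have not determined it.
2. **Linear dependence on trace distance.** Does tolerance to identical noise of trace distance $\tau$ give a Wasserstein rate $\Omega(\tau)$? Our argument passes through the error exponent, which can be of order $\tau^2$.
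3. **Other tasks.** Theorem 14 uses the triangle inequality. It does not cover general search problems or tasks with quantum output.
4. **Efficiency.** If the tolerant test has small circuits, can the robust test have them too?
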